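# Solving Markov Decision Contests with One Linear Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision contests model long-term decision problems in which goals are given by pairwise preferences. Colaço Carr, Panangaden, Precup and Van Roy (2026) proved that a unichain contest has an optimal stationary policy, that a small linear program finds one, and that Hedged Policy Iteration converges at rate $1/\sqrt K$. Their proofs draw on the theory of state-action frequencies, the minimax theorem, linear programming duality, deviation matrices and a regret bound. We give a short, self-contained proof of all three theorems from one linear inequality. The inequality has a solution because its least-squares violation is a multiple of an occupancy measure, and no occupancy measure beats itself. Hedged Policy Iteration solves it approximately because log-probabilities telescope. The argument also removes the aperiodicity assumption and lowers the constant in the rate from 4 to 3.

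## 1. Introduction

A scalar reward cannot express a cycle of preferences. A Markov decision contest allows such cycles by replacing the reward with a skew-symmetric matrix $M$, which compares state-action pairs. A policy is optimal if no other policy beats it on average in the long run.

Colaço Carr et al. (2026) introduced the model and established three main results, their Theorems 5.6, 6.1 and 7.5. Each rests on a different general theorem: minimax for the first, strong duality for the second, and the regret bound of Hedge for the third.

In this paper, we derive all three from the inequality

$$Mx+Dh\le\varepsilon\mathbf 1. \tag{1}$$

Here $x$ is an occupancy measure, $h$ is a function of the state, and $Dh$ is the expected one-step change in $h$. Since $Dh$ has long-run average zero under every policy, (1) says that no opponent gains more than $\varepsilon$ per step against $x$. We show three things:

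1. Inequality (1) has a solution with $\varepsilon=0$. So some stationary policy is optimal among history-dependent policies (Section 5).
2. Minimizing $\varepsilon$ in (1) is a linear program of the required size (Section 6).
3. The averaged iterates of Hedged Policy Iteration satisfy (1) with $\varepsilon=O(1/\sqrt K)$ (Section 7).

The proofs use linear algebra, compactness and Taylor's theorem. Two further textbook facts appear outside the argument proper. The convergence theorem for Markov chains matches our value functions to the original series, and the polynomial solvability of linear programs turns the second result into a complexity bound.

## 2. Preliminaries

An *environment* consists of finite sets $\mathcal S$ and $\mathcal A$ of states and actions, transition probabilities $P(s'|s,a)$, and an initial distribution $\mu$.

### 2.1 Decision Rules and Policies

A *policy* draws each action $A_t$ from a distribution that may depend on the whole history $S_0,A_0,\dots,S_t$. A *decision rule* $d$ gives a distribution $d(\cdot|s)$ over actions for each state. The *stationary* policy given by $d$ uses it at every step, and has transition matrix

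$$P_d(s,s')=\sum_a d(a|s)P(s'|s,a).$$

We write $\Pi^{SR}$ for the set of stationary policies. Distributions on $\mathcal S$ are row vectors, and functions on $\mathcal S$ are column vectors.

### 2.2 Preference Margins

A *preference margin* is a real matrix $M=-M^\top$ indexed by $\mathcal S\times\mathcal A$. Its largest absolute entry is $M_{\max}$. With the standard inner product,

$$\langle x,My\rangle=-\langle y,Mx\rangle,\qquad \langle x,Mx\rangle=0 .$$

Inequalities between vectors are read coordinatewise.

## 3. Related Work

Table 1 compares our proofs with those of Colaço Carr et al. (2026), the only ones we know that are written for this model.

*Table 1. What the proofs rely on.*

| Step | Colaço Carr et al. | This paper |
|---|---|---|
| Occupancy measures | Four results from Puterman (1994) | A telescoping sum and the maximum principle |
| Stationary optimality | Minimax theorem | The nearest point of a polyhedron |
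| Linear program | Strong duality | The same nearest point |
| Convergence | Deviation matrix, performance difference lemma, Hedge regret bound | One invertible matrix and a telescoping sum |

**Games with independent state processes.** A contest is a symmetric zero-sum game in which each player controls a separate Markov chain. Altman et al. (2005) solved games with such independent chains by linear programming; see also Singh and Hemachandra (2012). Lemma 4.2 is classical (Derman, 1970; Puterman, 1994). Up to signs, our linear program is that of Colaço Carr et al. Our contribution is the shorter route to these results.

**Least squares.** Least-squares residuals are a known way to prove theorems of the alternative (Dax, 1997; Contesse et al., 2017). Playing the violation against itself goes back to Brown and von Neumann (1950), for symmetric matrix games. What makes the idea work here is that the least-squares conditions in $h$ are exactly the balance equations of the environment. The elimination step in our proof is due to Fourier and Motzkin, and is reviewed by Voorneveld (2024).

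**Exponential weights.** Hedged Policy Iteration is due to Colaço Carr et al. Running exponential weights on action values in every state comes from Even-Dar et al. (2009). Our estimate is the usual exponential-weights calculation, with the variance argument for Hoeffding's (1963) lemma, read as a pointwise proof of (1). Section 7.3 adapts the proof of the minimax theorem by Freund and Schapire (1999). The matrix in Appendix A.5 is from Kemeny (1981).

## 4. Infinite-Horizon Decision Problems

### 4.1 Occupancy Measures

The average state-action frequencies of a policy $\pi$ are

$$f_T(s,a)=\frac1T\sum_{t=0}^{T-1}\Pr{}^{\pi,\mu}(S_t=s,A_t=a).$$

Let $\Pi^1$ be the set of policies for which $f_T$ converges. The limit $x^\pi$ is the *occupancy measure* of $\pi$.

The environment is *unichain* if $P_d$ has exactly one recurrent class for every deterministic rule $d$. It is *aperiodic* if these classes are also aperiodic. **We assume throughout that the environment is unichain.**

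### 4.2 Flows

For $h:\mathcal S\to\mathbb R$, put

$$(Ph)(s,a)=\sum_{s'}P(s'|s,a)h(s'),\qquad (Dh)(s,a)=(Ph)(s,a)-h(s).$$

**Definition 4.1.** A **flow** is a distribution $x$ on $\mathcal S\times\mathcal A$ with $\langle x,Dh\rangle=0$ for all $h$. The set of flows is $X$. A distribution $x$ with state marginal $\nu$ **follows** a rule $d$ if $x(s,a)=\nu(s)d(a|s)$ for all $s,a$.

The flow condition is the system of $|\mathcal S|$ balance equations $D^\top x=0$, so $X$ is compact and convex. A distribution that follows $d$ is a flow exactly when $\nu P_d=\nu$. Every distribution follows some rule: take $d(a|s)=x(s,a)/\nu(s)$, with an arbitrary choice where $\nu(s)=0$.

**Lemma 4.2.**

1. *For every policy, every limit point of $(f_T)$ is a flow.*
2. *For every rule $d$, the only solutions of $P_dv=v$ are the constants.*
3. *For every rule $d$, exactly one flow $x^d$ follows $d$. The stationary policy given by $d$ lies in $\Pi^1$ and has occupancy measure $x^d$.*

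*Proof.* See Appendix A.1. ∎

In particular, $X$ is nonempty and

$$\{x^\pi:\pi\in\Pi^1\}=\{x^\pi:\pi\in\Pi^{SR}\}=X. \tag{2}$$

## 5. Markov Decision Contests

**Definition 5.1.** A **Markov decision contest** is an environment together with a preference margin. A policy $\pi\in\Pi^1$ is **optimal** if $\langle x^\pi,Mx^{\pi'}\rangle\ge0$ for all $\pi'\in\Pi^1$.

The *optimality gap* of a flow $x$ is

$$\operatorname{gap}(x)=\max_{y\in X}\langle y,Mx\rangle .$$

By (2), this is the largest margin by which a policy in $\Pi^1$, or equivalently in $\Pi^{SR}$, beats $x$. Taking $y=x$ shows that the gap is nonnegative. So $\pi$ is optimal exactly when $\operatorname{gap}(x^\pi)=0$.

### 5.1 Certificates

**Definition 5.2.** An **$\varepsilon$-certificate** is a pair $(x,h)$ such that $x$ is a flow and (1) holds.

Averaging (1) against a flow removes the term $Dh$. So every $\varepsilon$-certificate satisfies

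$$0\le\operatorname{gap}(x)\le\varepsilon. \tag{3}$$

**Lemma 5.3.** *A $0$-certificate exists.*

*Proof.* See Appendix A.2. ∎

The idea is to make the violation $p=(Mx+Dh)_+$ as short as possible. Minimality in $h$ makes $p$ a multiple of a flow $y$. Minimality in $x$ then makes $y$ beat itself, unless $p=0$.

### 5.2 Existence of Optimal Stationary Policies

**Theorem 5.4** (Theorem 5.6 of Colaço Carr et al.). *In every finite unichain contest:*

1. *Some stationary policy is optimal.*
2. *A stationary policy is optimal if and only if it solves*

$$\max_{\pi\in\Pi^{SR}}\ \min_{\pi'\in\Pi^{SR}}\ \langle x^\pi,Mx^{\pi'}\rangle. \tag{4}$$

*Proof.* See Appendix A.3. ∎

## 6. Exact Solution Methods

The conditions defining a certificate are linear in $(x,h,\varepsilon)$. This gives the program

$$\text{minimize }\varepsilon\quad\text{subject to}\quad Mx+Dh\le\varepsilon\mathbf 1,\quad x\ge0,\quad D^\top x=0,\quad \mathbf 1^\top x=1. \tag{5}$$

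It has $|\mathcal S||\mathcal A|+|\mathcal S|+1$ variables and $2|\mathcal S||\mathcal A|+|\mathcal S|+1$ constraints.

**Theorem 6.1** (Theorem 6.1 of Colaço Carr et al.). *In every finite unichain contest, program (5) solves the game (4). Its minimum is $0$, and the $x$-components of its optimal solutions are exactly the occupancy measures of optimal policies. Any rule that such an $x$ follows gives a solution of (4).*

*Proof.* See Appendix A.4. ∎

A linear program with rational data can be solved in time polynomial in its encoding length (Khachiyan, 1979). So contests with rational data can be solved exactly in polynomial time.

## 7. Approximate Solution Methods

### 7.1 Marginal Values

For a rule $d$, let $\nu_d$ be the state marginal of $x^d$, and let

$$c_d(s)=\sum_a d(a|s)(Mx^d)(s,a).$$

We define the *marginal values* $V^d$ and $Q^d$ by

$$V^d=c_d+P_dV^d,\qquad \nu_dV^d=0,\qquad Q^d=Mx^d+PV^d. \tag{6}$$

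**Lemma 7.1.** *Equations (6) have a unique solution. There is a constant $\tau$ such that, for every rule $d$,*

$$\|V^d\|_\infty\le M_{\max}\tau,\qquad \|Q^d\|_\infty\le2M_{\max}\tau .$$

*Proof.* See Appendix A.5. ∎

Colaço Carr et al. assume aperiodicity and define $V^d$ and $Q^d$ as the expected sums $\sum_{t\ge0}\mathbb E\,(Mx^d)(S_t,A_t)$, started from $s$ and from $(s,a)$. Appendix A.5 checks that the two definitions then agree.

Two identities are immediate from (6):

$$\sum_a d(a|s)Q^d(s,a)=V^d(s),\qquad Q^d(s,a)-V^d(s)=(Mx^d+DV^d)(s,a). \tag{7}$$

The last expression is the left-hand side of (1). This is why the algorithm below produces certificates.

### 7.2 Hedged Policy Iteration

**Algorithm 1** (Hedged Policy Iteration). The inputs are $\eta>0$ and $K\ge1$.

1. Let $d_1(a|s)=1/|\mathcal A|$.
2. For $k=1,\dots,K$, set $d_{k+1}(a|s)\propto d_k(a|s)\exp(\eta Q^{d_k}(s,a))$.
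3. Return a rule that $\bar x=\frac1K\sum_{k=1}^K x^{d_k}$ follows.

Since $\bar x$ is a flow, Lemma 4.2(3) shows that it is the occupancy measure of the returned policy. Put $\bar V=\frac1K\sum_{k=1}^K V^{d_k}$.

**Theorem 7.2** (Theorem 7.5 of Colaço Carr et al., strengthened). *In a finite unichain contest, let $\tau$ be any constant with $\|Q^d\|_\infty\le B:=2M_{\max}\tau$ for all $d$. For all $\eta>0$ and $K\ge1$, the pair $(\bar x,\bar V)$ is an $\varepsilon$-certificate with*

$$\varepsilon=\frac{\log|\mathcal A|}{\eta K}+\frac{\eta B^2}{2}.$$

*In particular, for $\eta=(2M_{\max}\tau)^{-1}\sqrt{\log|\mathcal A|/K}$, the returned policy has optimality gap at most*

$$3M_{\max}\tau\sqrt{\frac{\log|\mathcal A|}{K}}.$$

*Proof.* See Appendix A.6. ∎

The last statement leaves aside the cases $M=0$ and $|\mathcal A|=1$, in which every policy has gap zero. The original theorem uses the same learning rate and has 4 in place of 3. It also assumes aperiodicity and $K\ge\log|\mathcal A|$.

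### 7.3 One Estimate for All Three Results

The proof of Theorem 7.2 does not use Lemma 5.3, and in fact implies it. For each $K$, run Algorithm 1 with $\eta=1/\sqrt K$. The pairs $(\bar x,\bar V)$ are bounded by Lemma 7.1, and $\varepsilon\to0$. So any limit point is a $0$-certificate.

Thus the estimate in Appendix A.6 alone yields stationary optimality, the fact that (5) solves the game, and the convergence rate. Appendix A.2 is the quicker route to the first two of these.

## 8. Conclusion

The three main theorems on Markov decision contests are statements about the inequality $Mx+Dh\le\varepsilon\mathbf 1$. It can be met with $\varepsilon=0$ (Theorem 5.4), it is linear (Theorem 6.1), and Hedged Policy Iteration meets it with $\varepsilon=O(1/\sqrt K)$ (Theorem 7.2). Each step draws on the preference margin through the fact that no flow beats itself.

## A. Proofs

### A.1 Proof of Lemma 4.2

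(1) Under any policy, $\mathbb E\,(Dh)(S_t,A_t)=\mathbb E\,h(S_{t+1})-\mathbb E\,h(S_t)$. Hence

$$\langle f_T,Dh\rangle=\frac{\mathbb E\,h(S_T)-\mathbb E\,h(S_0)}{T}\longrightarrow0 .$$

(2) Choose a deterministic rule $\sigma$ that uses only actions of positive probability under $d$. Let $s_*$ be recurrent under $\sigma$. By the unichain assumption, $s_*$ is reachable from every state under $\sigma$, and so under $d$. If $P_dv=v$ and $v$ is maximal at a state, then it is maximal at every successor of that state. Thus $v(s_*)=\max v$. In the same way, $v(s_*)=\min v$.

(3) By (2), the kernel of $I-P_d$ is one-dimensional, and hence so is its left kernel. So at most one flow follows $d$. Under the policy given by $d$, each $f_T$ follows $d$. Each limit point therefore follows $d$, and is a flow by (1). The bounded sequence $(f_T)$ thus has exactly one limit point, and converges to it. ∎

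### A.2 Proof of Lemma 5.3

We must show that $0$ belongs to the nonempty set

$$U=\{u:\ u\ge Mx+Dh\ \text{ for some }x\in X,\ h\in\mathbb R^{\mathcal S}\}.$$

This set arises from finitely many weak linear inequalities in $(u,x,h)$ by eliminating the coordinates of $x$ and $h$. To eliminate a coordinate, replace the inequalities containing it by the requirement that each of its lower bounds be at most each of its upper bounds. Finitely many weak linear inequalities remain, so $U$ is closed and convex.

Let $p$ be the point of $U$ nearest the origin. Differentiating $\|p+t(u-p)\|_2^2$ at $t=0$ gives

$$\langle p,u\rangle\ge\|p\|_2^2\qquad\text{for all }u\in U. \tag{8}$$

Take $u=p+z$ with $z\ge0$ to get $p\ge0$. Take $u=p\pm Dh$ to get $\langle p,Dh\rangle=0$ for all $h$. So $p=\lambda y$ for some flow $y$ and some $\lambda\ge0$. Finally, take $u=My$:

$$\|p\|_2^2\le\lambda\langle y,My\rangle=0 .$$

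Hence $0=p\in U$. ∎

### A.3 Proof of Theorem 5.4

By Lemma 5.3 and (3), some flow has gap zero. By (2), it is the occupancy measure of a stationary policy, which is therefore optimal.

By (2) and skew-symmetry, the inner minimum in (4) equals $-\operatorname{gap}(x^\pi)$. This is never positive, and it is zero for the policy just found. So the solutions of (4) are exactly the stationary policies with gap zero, which are the optimal ones. ∎

### A.4 Proof of Theorem 6.1

The feasible points of (5) are the $\varepsilon$-certificates. By (3) and Lemma 5.3, the minimum is $0$, and every optimal solution has $\operatorname{gap}(x)=0$. By Lemma 4.2(3), any rule that $x$ follows has occupancy measure $x$. The resulting policy is optimal, and solves (4) by Theorem 5.4.

Conversely, let $x$ be a flow with gap zero. Repeat Appendix A.2 with this $x$ held fixed in the definition of $U$. Again $p=\lambda y$ for a flow $y$ and some $\lambda\ge0$. Taking $u=Mx$ in (8) gives $\|p\|_2^2\le\lambda\langle y,Mx\rangle\le0$. So $(x,h)$ is a $0$-certificate for some $h$. ∎

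### A.5 Proof of Lemma 7.1

Put $N_d=I-P_d+\mathbf 1\mu$, so that $\nu_dN_d=\mu$. If $N_dw=0$, then $\mu w=0$, and so $P_dw=w$. By Lemma 4.2(2), $w$ is constant, hence zero. Thus $N_d$ is invertible.

The set of rules is compact and $N_d$ is continuous in $d$. So the operator norms $\|N_d^{-1}\|_\infty$ have a common bound $C\ge1$.

Let $w=N_d^{-1}c_d$. Then

$$\mu w=\nu_dc_d=\langle x^d,Mx^d\rangle=0,$$

so $(I-P_d)w=c_d$. Therefore $V^d=w-(\nu_dw)\mathbf 1$ solves (6), and it is the only solution by Lemma 4.2(2). With $\tau=2C$, we have $\|V^d\|_\infty\le M_{\max}\tau$ and $\|Q^d\|_\infty\le M_{\max}(1+\tau)\le2M_{\max}\tau$. ∎

**Agreement with the series definition.** By (6),

$$\sum_{t=0}^{n-1}P_d^tc_d=V^d-P_d^nV^d.$$

In an aperiodic environment, the state $s_*$ of Appendix A.1 has period one under $\sigma$, and so under $d$. The convergence theorem for finite Markov chains says that if some state of period one is reachable from every state, then $P_d^n\to\mathbf 1\nu_d$. Since $\nu_dV^d=0$, the series sums to $V^d$. Conditioning on the first transition shows that the series started from $(s,a)$ sums to $Q^d(s,a)$.

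### A.6 Proof of Theorem 7.2

Fix $k$ and $s$, and put

$$\varphi(t)=\log\sum_a d_k(a|s)\,e^{tQ^{d_k}(s,a)}.$$

Then $\varphi(0)=0$, and $\varphi'(0)=V^{d_k}(s)$ by (7). Also, $\varphi''(t)$ is the variance of $Q^{d_k}(s,\cdot)$ under the distribution proportional to the summands, so it is at most $B^2$. Taylor's theorem gives $\varphi(\eta)\le\eta V^{d_k}(s)+\eta^2B^2/2$. By (7) again, for every action $a$,

$$\log\frac{d_{k+1}(a|s)}{d_k(a|s)}=\eta Q^{d_k}(s,a)-\varphi(\eta)\ \ge\ \eta\,(Mx^{d_k}+DV^{d_k})(s,a)-\frac{\eta^2B^2}{2}.$$

Sum over $k=1,\dots,K$. The left side telescopes to $\log\big(|\mathcal A|\,d_{K+1}(a|s)\big)\le\log|\mathcal A|$. Dividing by $\eta K$ gives

$$M\bar x+D\bar V\le\Big(\frac{\log|\mathcal A|}{\eta K}+\frac{\eta B^2}{2}\Big)\mathbf 1 .$$

For the stated learning rate, the bracket equals $\tfrac32B\sqrt{\log|\mathcal A|/K}=3M_{\max}\tau\sqrt{\log|\mathcal A|/K}$. The bound on the gap follows from (3). ∎
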